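# Fundamental Limitations of Low-Dimensional Linear Feedback Codes over Gaussian Channels: Water-Filling off the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear feedback codes whose message is a vector of $k$ real numbers. The channel is scalar and Gaussian, with noiseless feedback, an average power constraint, and a stable, minimum-phase noise filter of order $m$. It is known that $k=m$ achieves the feedback capacity. For every $k$, we characterize the best information rate of such codes, time-varying ones included, to within three bits and to within an absolute constant factor. The characterization is water-filling on a circle of radius $\rho\ge1$, plus $k\log\rho$, minimized over $\rho$. The lower bounds are attained by Kalman filter codes whose encoder is time-invariant and has at most $k+1$ states. It follows that dimension $\lceil m/2\rceil+1$ comes within three bits of capacity on every channel of order $m$. We construct moving-average channels, and power levels, for which every linear code of dimension at most $(1/2-\epsilon)m$ loses a number of bits proportional to $m$. Finally, as $m/k\to\infty$, the fraction of capacity that dimension $k$ guarantees over all channels of order $m$ and all powers is $(2+o(1))k/m$.

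## I. Introduction

The Schalkwijk–Kailath (SK) code [2] places its message in one real number and repeatedly transmits the receiver's estimation error. It is optimal for white Gaussian noise. For colored noise, one number may not be enough, and the dimension of the message becomes a design parameter along with power and rate. Earlier work on this parameter falls roughly into three groups.

1) *Rank bounds in finite horizon.* Cover and Pombra (CP) [4] characterized the feedback capacity through linear codes of unrestricted dimension. Ordentlich [5] bounded the rank of the optimal message-carrying signal for moving-average noise. Liu and Elia [1], building on [6], showed that the optimal feedback generator is a Kalman filter (KF). They introduced the capacity $C_{T,n}$ of time-invariant encoders with $n+1$ states, and they bounded the optimal rank by $m+1$ for channels of order $m$ [1, Prop. 6].

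2) *Optimal codes in infinite horizon.* Kim [7] described a capacity-achieving multidimensional SK code. A gap in the argument was found in [8], and was closed for rational spectra by Fay and Sabag [9] and by Su, Xu, and Han [10]. Su and Han [11] proved that, for nonwhite noise of order $m$, an SK code of order at most $m$ attains the capacity.

3) *Codes of small dimension.* Butman [3] designed codes with a scalar message. Fang and Zhu [13] obtained achievable rates by placing the encoder poles on a level set of the noise filter. Su, Han, and Shamai [12] showed that second-order SK codes strictly outperform first-order ones on some second-order autoregressive channels. A related limitation of linear codes for a scalar source over a multi-antenna channel appears in [14].

These results say that dimension $m$ suffices and that a smaller dimension can fail. For a given smaller dimension, the best time-invariant code is described by a nonconvex search over pole locations [1], [11]. To our knowledge, it has not been known how large the loss can be on a scalar channel, or how much of it a time-varying encoder can recover. This paper asks how far the dimension in [1] can be reduced, and gives three answers.

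1) *A formula for every dimension* (Proposition 1). For each channel, power, and $k$, an explicit water-filling expression determines the best rate of $k$-dimensional linear codes to within three bits and within a constant factor. The constants do not depend on the channel, its order, the power, or $k$. In particular, an arbitrary time-varying encoder of dimension $k$ gains at most three bits over time-invariant encoders with $k+1$ states.

2) *The dimension can be halved* (Proposition 2). Dimension $\lceil m/2\rceil+1$ loses at most three bits. For $k\ll m$, dimension $k$ retains about $2k/m$ of the capacity at every power. This is twice the share obtained by dividing the capacity evenly among $m$ poles.

3) *It cannot be reduced further* (Proposition 3). On channels built from Chebyshev filters, at suitable powers, no $k$-dimensional linear code achieves more than $(2+\epsilon)k/m$ of the capacity.

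As in [1], rates are information rates. The upper bounds concern linear codes only, since a nonlinear encoder can pack several real numbers into one.

Section II gives an example, and Section III defines the channel and the codes. Section IV establishes the formula. Section V derives the tradeoff between dimension and channel order. The longer proofs are in the appendices.

**Notations:** Time starts at 0, and $y^T$ is the column $(y_0,\dots,y_T)'$, where $'$ denotes transpose. Logarithms are natural, so one bit is $\log 2$. We write $j=\sqrt{-1}$, $a^+:=\max\{a,0\}$, $\log^+a:=(\log a)^+$, and $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$. Inequalities between symmetric matrices are in the semidefinite order.

## II. Motivating example: a noise filter with a repeated zero

An SK code with one real pole $\lambda$, $|\lambda|>1$, has rate $\log|\lambda|$. Over a channel with noise filter $Z(z)$, its power is $(\lambda^2-1)Z(\lambda)^2$. The code therefore sees the noise filter at a point outside the unit circle, and the point moves outward as the rate grows. A code with $k$ poles and rate $kx$ must have a pole of modulus at least $e^x$. If a notch in the noise spectrum has faded at that radius, the code cannot take full advantage of it.

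For instance, let $Z(z)=(1-\frac12z^{-1})^m$ and let the power be $P=(3/4)^{2m}$. For $|\theta|\le1/2$ we have $|Z(e^{j\theta})|^2\le(3/8)^m$. A white input without feedback thus achieves a rate of at least $\frac{m}{4\pi}\log\frac32>0.03\,m$.

On the circle $|z|=2$, however, $|Z(z)|^2\ge P$ everywhere. Inequalities (4) and (8) below turn this into a bound for all $k$-dimensional linear codes, time-varying or not: their rate is at most $k\log2+1/4$, whatever $m$ is. We will see that this kind of obstruction accounts for the entire loss, up to constants.

## III. Channel model and coding structures

### A. The channel and water-filling on a circle

We use the model of [1]. A *channel of order at most $m$* is specified by $Z(z)=a(z)/b(z)$, where $a$ and $b$ are real monic polynomials of degree $m$ with all roots in $|z|<1$. Its output is
$$y^T=\mathcal Z_T^{-1}u^T+N^T. \tag{1}$$
Here $\mathcal Z_T$ is the lower triangular Toeplitz matrix of the impulse response of $Z$, and the $N_t$ are i.i.d. $\mathcal N(0,1)$. Multiplying by $\mathcal Z_T$ gives the equivalent channel with colored noise. The encoder knows $y^{t-1}$ at time $t$.

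Let $C_T(P)$ be the CP feedback capacity under the constraint $\mathbf E\|u^T\|^2\le(T+1)P$, where $P>0$, and let $C_\infty(P):=\lim_T C_T(P)$. Put $H(z):=zZ(z)$, and for $x\ge0$ define
$$C_{\rm wf}(P,x):=\max_{S\ge0,\ \langle S\rangle\le P}\ \frac12\Big\langle\log\Big(1+\frac{S(\theta)}{|H(e^{x+j\theta})|^2}\Big)\Big\rangle. \tag{2}$$
This is water-filling on the circle of radius $e^x$. At $x=0$ it is the capacity without feedback [15], so $C_\infty(P)\ge C_{\rm wf}(P,0)$.

For every $T\le\infty$ and $\alpha>0$,
$$C_T(P)\le C_{\rm wf}(P,0)+\tfrac12\log2,\qquad C_T(P)\le(1+1/\alpha)\,C_{\rm wf}(\alpha P,0). \tag{3}$$
With the finite-horizon nonfeedback capacity in place of $C_{\rm wf}$, these are the bounds of Cover and Pombra [4] and of Chen and Yanagi [16]. That capacity never exceeds its limit $C_{\rm wf}$. Indeed, sending independent copies of a block loses no rate, because conditioning on the earlier inputs removes their interference.

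The following bounds are immediate from (2):
$$C_{\rm wf}(P,x)\le\frac{P}{2\min_{|z|=e^x}|H(z)|^2},\qquad C_{\rm wf}(\alpha P,x)\le\alpha\,C_{\rm wf}(P,x)\quad(\alpha\ge1). \tag{4}$$

### B. Linear codes with a $k$-dimensional message

**Definition 1.** A *linear code of dimension $k\ge1$* has a message $W\sim\mathcal N(0,I_k)$, independent of the noise, and inputs
$$u_t=g_t'W-\hat r_t,\qquad t=0,\dots,T.$$
The vectors $g_t\in\mathbb R^k$ are arbitrary, and $\hat r_t$ is any linear function of $y^{t-1}$. Let $V_k(P)$ be the supremum of $I(W;y^T)/(T+1)$ over all horizons $T$ and all such codes with $\mathbf E\|u^T\|^2\le(T+1)P$.

These are the CP codes whose message-carrying signal has rank at most $k$. The structure of [1] is the special case $g_t'=c'A^t$, so $C_{T,n}(P)\le V_{n+1}(P)$.

Write $1/Z(z)=\sum_{s\ge0}\zeta_sz^{-s}$, and define
$$h_t:=\sum_{s=0}^t\zeta_sg_{t-s},\qquad J_t:=I_k+\sum_{s<t}h_sh_s'.$$

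**Lemma 1** (cf. [1, Props. 1–3]). *Every linear code satisfies*
$$I(W;y^T)=\tfrac12\log\det J_{T+1},\qquad \mathbf Eu_t^2\ge g_t'J_t^{-1}g_t.$$
*Equality holds in the second relation for the KF choice $\hat r_t=\mathbf E(g_t'W\mid y^{t-1})$.*

**Proof:** The outputs $y_t$ and the variables $h_t'W+N_t$ determine each other causally. Hence the covariance of $W$ given $y^{t-1}$ is $J_t^{-1}$, and both claims follow. ∎

### C. Time-invariant encoders

A *pole set* $\Lambda=\{\lambda_1,\dots,\lambda_d\}$ is a multiset in $|z|>1$ that is closed under conjugation. We list its elements by decreasing modulus. Let $(A,c')$ be the real observable companion pair with spectrum $\Lambda$. The *KF code with poles $\Lambda$* uses $g_t'=c'A^t$ and the KF feedback generator.

**Lemma 2.** *As $T\to\infty$, the rate of this code converges to $\log|\det A|$, and its power converges to a limit $P(\Lambda)$. Moreover:*

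*i) If $\xi$ is real and $\prod_i(z-\lambda_i)$ divides $za(z)-\xi b(z)$, then $P(\Lambda)=\xi^2(1-|\det A|^{-2})$.*

*ii) If the $\lambda_i$ are distinct, then*
$$P(\Lambda)=\max_{w\in\mathbb C^d\setminus\{0\}}\frac{\big|\sum_iw_iH(\lambda_i)\big|^2}{\sum_{s\ge0}\big|\sum_iw_i\lambda_i^{-s}\big|^2}.$$

*iii) If $d=k+1$, the initial state can be confined to a fixed $k$-dimensional subspace so that the asymptotic power is at most $P(\Lambda)$ and the asymptotic rate is at least $\sum_{i\le k}\log|\lambda_i|$.*

**Proof:** See Appendix A. ∎

The limits and part ii) are known; see [1, Prop. 9] and [11, Thm. 2.1, Cor. 2.2]. Part i) adapts the device of [13] from level sets of $Z$ to level sets of $H$. This change keeps the power below $\xi^2$ at every rate.

**Definition 2.** Let
$$L_k(P):=\sup\Big\{\sum_{i\le\min\{k,d\}}\log|\lambda_i|\ :\ \Lambda\text{ a pole set},\ d\le k+1,\ P(\Lambda)<P\Big\},$$
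where the empty pole set contributes 0.

By Lemma 2, every rate below $L_k(P)$ is achieved in the structure of [1] with at most $k+1$ states. By part iii), it is also achieved with a message of dimension at most $k$. Hence $L_k(P)\le V_k(P)$.

## IV. The dimension-constrained capacity within three bits

Define
$$U_k(P):=\inf_{x\ge0}\ \big\{kx+C_{\rm wf}(P,x)\big\}. \tag{5}$$

**Proposition 1.** *For every channel (1), every $P>0$, and every $k\ge1$,*
$$\text{i)}\qquad U_k(P)-\tfrac52\log2\ \le\ L_k(P)\ \le\ V_k(P)\ \le\ U_k(P)+\tfrac12\log2;$$
$$\text{ii)}\qquad \tfrac1{29}\,U_k(P)\ \le\ L_k(P)\ \le\ V_k(P)\ \le\ 2\,U_k(P).$$

**Remark 1.** Formula (5) credits each message coordinate with the rate $x$ and then water-fills on the circle of radius $e^x$. For $k\ge m/2+1$ the infimum is attained at $x=0$, by Lemma 6 below. The upper bounds then reduce to the half-bit and factor-of-two bounds of [4].

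**Remark 2.** By Lemma 1, the power is the one-step prediction MMSE of $g_t'W$. The rate is half the decay rate of the determinant of the smoothing error covariance of $W$. Proposition 1 therefore also describes the prediction-versus-smoothing tradeoff of [1] for a Gaussian parameter of dimension $k$. Through [1, Prop. 3], it describes the corresponding tradeoff between the regulated output variance and the Bode integral.

The rest of this section proves the proposition.

### A. The upper bounds: damping the channel

Fix $x\ge0$ and put $\rho=e^x$. The filter $Z(\rho z)$ defines another channel of the form (1), which we call the *damped channel*. The argument is an exponential weighting of signals, a standard device in control [17].

Take a linear code of dimension $k$, horizon $T$, and power at most $P$ for the original channel. Over the damped channel, use the vectors $\tilde g_t:=\rho^{-t-1}g_t$ with the KF feedback generator. The inverse of the damped filter has coefficients $\zeta_s\rho^{-s}$. Thus $\tilde h_t=\rho^{-t-1}h_t$, and
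$$\tilde J_t=I_k+\sum_{s<t}\rho^{-2s-2}h_sh_s'\ \ge\ \rho^{-2t}J_t. \tag{6}$$
It follows that
$$\tilde g_t'\tilde J_t^{-1}\tilde g_t\le\rho^{-2}g_t'J_t^{-1}g_t,\qquad \log\det\tilde J_{T+1}\ge\log\det J_{T+1}-2k(T+1)x. \tag{7}$$

By Lemma 1, the new code has power at most $P/\rho^2$ and loses at most $kx$ in rate. The nonfeedback capacity of the damped channel at power $P/\rho^2$ is $C_{\rm wf}(P,x)$. Applying (3) to the damped channel, with $\alpha=1$, gives
$$V_k(P)\le kx+\min\big\{C_{\rm wf}(P,x)+\tfrac12\log2,\ 2C_{\rm wf}(P,x)\big\}. \tag{8}$$
Taking the infimum over $x$ proves both upper bounds.

### B. Encoders on a root locus

For $\xi\in\mathbb C$, let $\lambda_1(\xi),\dots,\lambda_{m+1}(\xi)$ be the roots of $za(z)-\xi b(z)$, listed by decreasing modulus. Put $\ell_i(\xi):=\log^+|\lambda_i(\xi)|$, with $\ell_i:=0$ for $i>m+1$, and let
$$R_k(\xi):=\sum_{i\le k}\ell_i(\xi).$$
The function $R_k$ is continuous, and $R_k(0)=0$.

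**Lemma 3.** *If $\xi$ is real and $\xi^2\min\{1,4R_k(\xi)\}\le P$, then $L_k(P)\ge R_k(\xi)$.*

**Proof:** Assume $R_k(\xi)>0$, so that $\xi\ne0$. List the roots in $|z|>1$ by decreasing modulus, with conjugates adjacent. Keep the first $k$ of them, or all of them if there are fewer. If this splits a conjugate pair, keep one more. The resulting pole set has $d\le k+1$ and $\log|\det A|\le2R_k(\xi)$. Lemma 2 i) gives $P(\Lambda)<\xi^2\min\{1,4R_k(\xi)\}\le P$. ∎

We next relate the roots to water-filling. For $x\ge0$, Jensen's formula gives
$$f(\xi,x):=\Big\langle\log\Big|1-\frac{\xi}{H(e^{x+j\theta})}\Big|\Big\rangle=\sum_i\big(\ell_i(\xi)-x\big)^+\ \ge0. \tag{9}$$
Averaging over the circle $|\xi|=\gamma$, as in Cartan's identity of value distribution theory, gives
$$\Phi(\gamma,x):=\Big\langle\log^+\frac{\gamma}{|H(e^{x+j\theta})|}\Big\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\gamma e^{j\phi},x)\,d\phi. \tag{10}$$
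Since $1+S/|H|^2\le\max\{1,\gamma^2/|H|^2\}\,(1+S/\gamma^2)$, concavity of the logarithm yields, for every $\gamma>0$,
$$C_{\rm wf}(P,x)\le\Phi(\gamma,x)+\tfrac12\log(1+P/\gamma^2). \tag{11}$$

Two difficulties remain. The average (10) uses complex gains $\xi$, while a real encoder needs a real gain. Also, the number of roots outside a given circle changes with $\xi$, while $k$ is fixed.

We handle both with the random real gain $\Xi:=\gamma\cos\phi$, where $\phi$ is uniform on $[-\pi,\pi]$. For all $w\in\mathbb C$ and all $\omega$ with $|\omega|=\gamma$,
$$\mathbf E\log|\Xi-w|\ge\log\frac\gamma2,\qquad \log|\omega-w|\le\mathbf E\log|\Xi-w|+\log4. \tag{12}$$
To see this, write $w=\frac\gamma2(s+1/s)$ with $|s|\ge1$. Then $|\Xi-w|=\frac\gamma2|s-e^{j\phi}|\,|1-e^{-j\phi}/s|$, so $\mathbf E\log|\Xi-w|=\log(\gamma|s|/2)$. On the other hand, $|\omega-w|\le2\gamma|s|$.

### C. The additive lower bound

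The next lemma is a version of Mahler's inequality [18] for products of the largest roots. Its error term does not depend on the number of roots in the product.

**Lemma 4.** *For $|\omega|=\gamma$ and $0\le i\le m+1$,*
$$\sum_{l\le i}\log|\lambda_l(\omega)|\le\mathbf ER_i(\Xi)+\log4.$$

**Proof:** Let $i\ge1$. For an integer $\nu\ge1$, put
$$q_\nu(\xi):=\sum_{\mathcal A\subset\{1,\dots,m+1\},\ |\mathcal A|=i}\ \prod_{l\in\mathcal A}\lambda_l(\xi)^\nu.$$
This expression is symmetric in the roots, so it is a polynomial in $\xi$. As $|\xi|\to\infty$, $m$ of the roots tend to the roots of $b$. The remaining root is $O(|\xi|)$, because the sum of the roots is affine in $\xi$. Hence $\deg q_\nu\le\nu$.

Apply (12) to each linear factor of $q_\nu$, and use $|q_\nu(\xi)|\le2^{m+1}e^{\nu R_i(\xi)}$. This gives
$$\log|q_\nu(\omega)|\le\nu\,\mathbf ER_i(\Xi)+(m+1)\log2+\nu\log4,$$
which also holds trivially if $q_\nu\equiv0$.

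For any finite list of complex numbers $w_l$, we have $\limsup_\nu|\sum_lw_l^\nu|^{1/\nu}=\max_l|w_l|$. Indeed, the generating function $\sum_l(1-w_lz)^{-1}$ has a pole at $1/w_l$ for each nonzero $w_l$. Dividing by $\nu$ and taking the upper limit proves the lemma. ∎

Now take $\gamma=\sqrt P$, and put $s_l:=\mathbf E\ell_l(\Xi)$. This sequence is nonnegative and nonincreasing. Choose $x:=s_{k+1}$.

Given $\omega$ with $|\omega|=\gamma$, let $i$ be the number of roots $\lambda_l(\omega)$ of modulus greater than $e^x$. By (9) and Lemma 4,
$$f(\omega,x)\le\sum_{l\le i}(s_l-x)+\log4\le\sum_{l\le k}(s_l-x)+\log4.$$
The second inequality holds because $s_l-x$ is nonnegative for $l\le k$ and nonpositive for $l>k$.

Average over $\omega$, and use (10) and (11):
$$U_k(P)\le kx+\Phi(\sqrt P,x)+\tfrac12\log2\le\mathbf ER_k(\Xi)+\tfrac52\log2.$$
Since $\Xi^2\le P$, Lemma 3 gives $R_k(\Xi)\le L_k(P)$ for every value of $\Xi$. This proves the lower bound in Proposition 1 i).

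### D. The multiplicative lower bound

An additive gap says nothing at low rates. The next lemma covers that range.

**Lemma 5.** *If $R>L_k(P)$, then $C_{\rm wf}(P,R/k)\le28R$.*

**Proof:** See Appendix B. ∎

Taking $x=R/k$ in (5) gives $U_k(P)\le29R$. Letting $R\downarrow L_k(P)$ completes the proof of Proposition 1. ∎

## V. The tradeoff between encoder dimension and channel order

### A. Half of the channel order suffices

The channel order enters through the speed at which water-filling decays away from the unit circle. Each zero of $Z$ contributes at most one half to this speed.

**Lemma 6.** *For a channel of order at most $m$ and every $x\ge0$,*
$$C_{\rm wf}(P,0)\le C_{\rm wf}(P,x)+(1+m/2)\,x.$$

**Proof:** Put $\rho=e^x$. For $|w|<1$, let
$$\psi_w(\theta):=\log\frac{|\rho e^{j\theta}-w|}{\sqrt\rho\,|e^{j\theta}-w|}.$$
Then $\langle\psi_w\rangle=x/2$. Also $\psi_w\ge0$, because
$$|\rho e^{j\theta}-w|^2-\rho|e^{j\theta}-w|^2=(\rho-1)(\rho-|w|^2)\ge0.$$
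Summing over roots with multiplicity,
$$\log\frac{|H(\rho e^{j\theta})|}{|H(e^{j\theta})|}=x+\sum_{a(w)=0}\psi_w-\sum_{b(w)=0}\psi_w\ \le\ x+\sum_{a(w)=0}\psi_w.$$
The right side is nonnegative and has mean $(1+m/2)x$. For each $S$, it bounds the amount by which $\frac12\log(1+S/|H|^2)$ on the unit circle exceeds its value on the circle of radius $\rho$. ∎

**Proposition 2.** *For every channel of order at most $m$, every $P>0$, and every $k\ge1$,*
$$\text{i)}\qquad L_k(P)\ge\min\Big\{1,\frac{2k}{m+2}\Big\}\,C_\infty(P)-3\log2;$$
$$\text{ii)}\qquad L_k(P)\ge\Big(\sqrt{\frac{m+2}{2k}}+8\Big)^{-2}C_\infty(P).$$

**Remark 3.** The extra state in Definition 2 completes a conjugate pair of poles. In general it cannot be dropped if a constant factor is wanted. Take $Z(z)=1+\beta z^{-2}$ with $0<\beta<1$. A one-state encoder with pole $\lambda$ has steady-state power at least $\lambda^2-1$, so its rate is at most $P/2$. However, $\liminf_{P\to0}C_\infty(P)/P\ge\frac12(1-\beta)^{-2}$, and by ii), $L_1(P)$ is at least a fixed fraction of $C_\infty(P)$.

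**Proof:** Let $\mu:=(m+2)/(2k)$ and $\vartheta:=\min\{1,1/\mu\}$.

i) For every $x\ge0$, Lemma 6 gives
$$kx+C_{\rm wf}(P,x)\ge\vartheta\big[(1+m/2)x+C_{\rm wf}(P,x)\big]\ge\vartheta\,C_{\rm wf}(P,0).$$
Hence $U_k(P)\ge\vartheta C_\infty(P)-\frac12\log2$ by (3). Now apply Proposition 1 i).

ii) Let $R>L_k(P)$, $x=R/k$, and $\alpha\ge1$. Using (3), Lemma 6, (4), and Lemma 5 in turn,
$$C_\infty(P)\le(1+1/\alpha)\big[C_{\rm wf}(\alpha P,x)+\mu R\big]\le(1+1/\alpha)(28\alpha+\mu)R.$$
If $\mu\ge28$, take $\alpha=\sqrt{\mu/28}$, which makes the coefficient of $R$ equal to $(\sqrt\mu+\sqrt{28})^2$. Otherwise take $\alpha=1$, which makes it $56+2\mu$. In both cases it is at most $(\sqrt\mu+8)^2$. Let $R\downarrow L_k(P)$. ∎

### B. Half of the channel order is necessary

**Proposition 3.** *For every $\epsilon>0$ there exist $c_\epsilon>0$ and $m_\epsilon$ with the following property. For each $m\ge m_\epsilon$, there are a moving-average channel of order $m$ and a power $P>0$ such that*

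*i) $C_\infty(P)\ge c_\epsilon m$;*

*ii) $V_k(P)\le(2+\epsilon)\dfrac km\,C_\infty(P)$ for all $k\ge1$.*

**Remark 4.** The channel is designed so that the inequality in Lemma 6 is nearly tight. After damping, its interference filter is essentially a Chebyshev low-pass filter, and the signal-to-noise ratio is small at all frequencies. Undoing the damping moves almost all $m$ poles of this filter toward the passband, and each adds about $x/2$ to the capacity. The power depends on $m$, and the noise spectrum has a large dynamic range.

**Proof:** See Appendix C. ∎

**Corollary 1.** *i) Fix $\Delta\ge3\log2$. Let $k^*(m)$ be the least $k$ such that $V_k(P)\ge C_\infty(P)-\Delta$ for all channels of order at most $m$ and all $P>0$. Then $k^*(m)\le\lceil m/2\rceil+1$, and $k^*(m)/m\to1/2$ as $m\to\infty$.*

*ii) As $m/k\to\infty$,*
$$\inf\frac{V_k(P)}{C_\infty(P)}=(2+o(1))\frac km,$$
*where the infimum is over all channels of order at most $m$ and all $P>0$.*

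*Both statements remain true with $L_k$ in place of $V_k$.*

**Proof:** The guarantees follow from Proposition 2 and $L_k\le V_k$. Proposition 3 gives the matching upper bound in ii). For i), let $k\le(1/2-\epsilon)m$. On the channel of Proposition 3, $V_k(P)\le(1-\epsilon)C_\infty(P)$. The loss is then at least $\epsilon c_\epsilon m$, which exceeds $\Delta$ for large $m$. ∎

## VI. Conclusions and future work

Up to absolute constants, the tradeoff among power, rate, and message dimension for linear feedback codes is given by water-filling off the unit circle. This limits how far the coding structure of Liu and Elia can be improved. Time variation adds at most three bits once one extra state is allowed. The dimension can be reduced from $m+1$ to about $m/2$ at a cost of three bits, and any substantially smaller dimension has an unbounded worst-case cost.

The constants $1/2$ and $2$ in Corollary 1 are sharp. We do not claim this for the three-bit gap or the factor 29 in Proposition 1. It remains open whether $m/2+O(1)$ is the exact threshold in Corollary 1 i), and whether a formula like (5) holds for multi-antenna channels.

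## Appendix A: Proof of Lemma 2

The zeros and poles of $H$ lie in the open unit disc. Hence $H(A)$ is well defined and invertible, and it commutes with $A$. Put $\tilde c':=c'H(A)^{-1}$. The pair $(A,\tilde c')$ is observable, so
$$M:=\sum_{s\ge0}(A')^{-s}\tilde c\,\tilde c'A^{-s}>0.$$
We have $h_t'A^{-t}=c'\sum_{s\le t}\zeta_sA^{-s}\to\tilde c'A$. Since $A^{-s}$ decays geometrically, dominated convergence gives $(A')^{-t}J_tA^{-t}\to M$. By Lemma 1, the rate tends to $\log|\det A|$, and
$$\mathbf Eu_t^2=c'\big[(A')^{-t}J_tA^{-t}\big]^{-1}c\ \to\ c'M^{-1}c=P(\Lambda).$$

i) The Cayley–Hamilton theorem gives $H(A)=\xi I$, so $c=\xi\tilde c$. Taking determinants in $M-\tilde c\,\tilde c'=(A')^{-1}MA^{-1}$ gives $1-\tilde c'M^{-1}\tilde c=|\det A|^{-2}$.

ii) By observability, we may choose eigenvectors $v_i$ of $A$ with $\tilde c'v_i=1$. Then $c'v_i=H(\lambda_i)$. Substitute $v=\sum_iw_iv_i$ in $c'M^{-1}c=\max_{v\ne0}|c'v|^2/(v^*Mv)$.

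iii) Take an eigenvector for $\lambda_d$, and let $v$ be a unit vector proportional to its real or imaginary part. Then $\|A^tv\|=O(|\lambda_d|^t)$. Since $h_t'A^{-t}$ is bounded, $v'J_tv=O(|\lambda_d|^{2t})$.

Let the columns of $B\in\mathbb R^{(k+1)\times k}$ be an orthonormal basis of $v^\perp$, and use the initial state $BW$. This replaces $g_t$ by $B'g_t$ and $J_t$ by $B'J_tB$. The power does not increase, because $B(B'J_tB)^{-1}B'\le J_t^{-1}$. Fischer's inequality gives $\det J_t\le(v'J_tv)\det(B'J_tB)$. So the asymptotic rate falls by at most $\log|\lambda_d|$. ∎

## Appendix B: Proof of Lemma 5

Let $x:=R/k$ and $\gamma^2:=P/(8R)$. Define the closed symmetric set
$$\mathcal E:=\{\theta\in[-\pi,\pi]:|H(e^{x+j\theta})|\le\gamma\},$$
and let $\beta:=\langle\mathbf 1_{\mathcal E}\rangle$. We first show that a wide set $\mathcal E$ yields a code of rate $R$, and then that a large value of $f$ does too. Harnack's inequality turns these two facts into a bound on $\Phi$.

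**Step 1: $\beta\le8R$.** We use Hilbert's inequality in the form of Montgomery and Vaughan [19]. If the angles $\theta_i$ are at least $\delta$ apart modulo $2\pi$, then
$$\Big|\sum_{i\ne i'}\frac{w_i\bar w_{i'}}{\sin\frac12(\theta_i-\theta_{i'})}\Big|\le\frac{2\pi}\delta\|w\|^2\qquad\text{for all complex }w.$$
Expanding the square and summing the geometric series in the off-diagonal terms gives, for every $\nu\ge1$,
$$\sum_{s=0}^{\nu-1}\Big|\sum_iw_ie^{-js\theta_i}\Big|^2\ge\Big(\nu-\frac{2\pi}\delta\Big)\|w\|^2.$$
Multiply by $(1-e^{-2x})e^{-2x(\nu-1)}$ and sum over $\nu\ge1$:
$$\sum_{s\ge0}e^{-2xs}\Big|\sum_iw_ie^{-js\theta_i}\Big|^2\ge\Big(\frac1{1-e^{-2x}}-\frac{2\pi}\delta\Big)\|w\|^2. \tag{13}$$

Suppose that $\beta>8R$. Put $\delta:=8\pi x$ and $l:=\lceil k/2\rceil$. The set $\mathcal E\cap[0,\pi]$ has length $\pi\beta>k\delta\ge l\delta$. Hence $\mathcal E\cap[\delta/2,\pi-\delta/2]$ has length greater than $(l-1)\delta$. Choosing greedily from the left, we find $l$ points of this set that are at least $\delta$ apart.

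Together with their negatives, these points give $d=2l$ angles that are $\delta$-separated modulo $2\pi$. Let $\Lambda$ consist of the corresponding points $e^{x+j\theta_i}$. Note that $k\le d\le k+1\le2k$.

In Lemma 2 ii), the numerator is at most $d\gamma^2\|w\|^2$. By (13), the denominator exceeds $\|w\|^2/(4x)$. Thus
$$P(\Lambda)<4xd\gamma^2\le8R\gamma^2=P.$$
This gives $L_k(P)\ge kx=R$, a contradiction.

**Step 2: $f(\xi,x)<R$ for all real $\xi\in[-\gamma,\gamma]$.** Suppose that $f(\xi,x)\ge R$ for such a $\xi$. If $\ell_k(\xi)\ge x$, then $R_k(\xi)\ge kx=R$. Otherwise, (9) gives $R_k(\xi)\ge f(\xi,x)\ge R$.

By continuity, some $\xi'$ between 0 and $\xi$ has $R_k(\xi')=R$. Since $4\gamma^2R\le P$, Lemma 3 gives $L_k(P)\ge R$, again a contradiction.

**Step 3: a bound on $\Phi:=\Phi(\gamma,x)$.** Write $f(\xi,x)=f_1(\xi)+f_2(\xi)$. Here $f_1$ is the contribution of $\mathcal E$ to the integral in (9), and $f_2$ is the contribution of its complement. The function $f_2$ is harmonic in the disc $|\xi|<\gamma$, and $f_2(0)=0$.

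For $|\xi|\le\gamma$ and $\theta\in\mathcal E$, we have $|1-\xi/H|\le2\gamma/|H|$. Hence
$$f_1(\xi)\le D:=\Phi+\beta\log2.$$
Since $f\ge0$, the function $f_2+D$ is nonnegative on the disc. Its even part is a nonnegative harmonic function of $\xi^2$, with value $D$ at the origin. Harnack's inequality therefore gives
$$\frac{f_2(\xi)+f_2(-\xi)}2+D\ \ge\ D\,\frac{\gamma^2-\xi^2}{\gamma^2+\xi^2},\qquad-\gamma<\xi<\gamma.$$

Take $\xi=\Xi=\gamma\cos\phi$. The fraction on the right has mean $\sqrt2-1$, so $\mathbf Ef_2(\Xi)\ge(\sqrt2-2)D$. The first inequality in (12) gives
$$\mathbf Ef_1(\Xi)\ge\Phi-\beta\log2=D-2\beta\log2.$$
Adding these bounds and using Step 2, we obtain $R\ge(\sqrt2-1)D-2\beta\log2$. With Step 1, this yields
$$\Phi\le(\sqrt2+1)R+(2\sqrt2+1)\,\beta\log2\le24R.$$
Finally, (11) gives $C_{\rm wf}(P,x)\le\Phi+P/(2\gamma^2)\le28R$. ∎

## Appendix C: Proof of Proposition 3

Fix $\tau\in(0,1/10)$ so small that $(1+\tau)/(\frac12-5\tau)\le2+\epsilon$.

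### 1) Parameters that do not depend on $m$

Put $\sigma:=2\pi\tau$ and $\chi(\theta):=\sin(\theta/2)/\sin(\sigma/2)$. The *passband* is the arc $\{e^{j\theta}:|\theta|\le\sigma\}$. Choose $\sigma'\in(0,\sigma)$ with $\frac1\pi\arcsin\chi(\sigma')\ge\frac12-\tau$, and let $\mathcal I:=[-\sigma',\sigma']$.

Let $\mathfrak g(w):=|\operatorname{Im}\arcsin w|$ be the Green function of the complement of $[-1,1]$. The Chebyshev polynomial $\mathsf T_m$ satisfies
$$|\mathsf T_m(w)|\le e^{m\mathfrak g(w)}\quad(w\in\mathbb C),\qquad|\mathsf T_m(w)|\ge\tfrac12e^{m\mathfrak g(w)}\quad(w\in\mathbb R,\ |w|\ge1). \tag{14}$$

For $z=e^{j\varphi}$ with $\varphi$ complex and $|z|\ge1$, define $G(z):=\mathfrak g(\chi(\varphi))$. This is well defined, since $\mathfrak g$ is even and
$$\chi(\varphi)^2=\frac{2-z-z^{-1}}{4\sin^2(\sigma/2)}.$$
The function $G$ is continuous, vanishes on the passband, and is harmonic in $|z|>1$. The difference $G(z)-\frac12\log|z|$ is bounded.

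Let $\Omega$ be the bounded harmonic function in $|z|>1$ with boundary values 0 on the passband and 1 on the rest of the unit circle. By the Poisson formula, there is a constant $K$ such that $0\le\Omega(e^{x+j\theta})\le Kx$ for $\theta\in\mathcal I$ and $0<x\le1$. Put $\eta:=\tau/K$.

The function $\arcsin\chi$ is analytic near $\mathcal I$, and it is real and increasing on $\mathcal I$. Hence, uniformly for $\theta\in\mathcal I$,
$$G(e^{x+j\theta})=x\,\frac{d}{d\theta}\arcsin\chi(\theta)+O(x^2).$$
The derivative, multiplied by $\mathbf 1_{\mathcal I}$, has mean at least $\frac12-\tau$. Also $\frac12\langle\mathbf 1_{\mathcal I}\rangle\le\tau$. So there is an $x_0\in(0,1]$ such that, for all $0<x\le x_0$,
$$G(e^{x+j\theta})\le\eta\qquad(\theta\in\mathcal I), \tag{15}$$
$$\Big\langle\mathbf 1_{\mathcal I}\Big[G(e^{x+j\theta})-\frac x2-\eta\,\Omega(e^{x+j\theta})\Big]\Big\rangle\ge\Big(\frac12-4\tau\Big)x. \tag{16}$$

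### 2) The Chebyshev filter

The function $Q(\varphi):=1+e^{-2m\eta}\,\mathsf T_m(\chi(\varphi))^2$ is an even trigonometric polynomial of degree $m$, and $Q\ge1$ on the real line. By the Fejér–Riesz theorem, there is a real polynomial $p(z)$ of degree $m$ in $z^{-1}$, with no zeros in $|z|\ge1$ or at infinity, such that
$$p(e^{j\varphi})\,p(e^{-j\varphi})=Q(\varphi)\qquad\text{for all }\varphi\in\mathbb C. \tag{17}$$

On the passband, $\log|p|\ge0=mG$. On the rest of the unit circle, (14) gives $\log|p|\ge m(G-\eta)-\log2$. The maximum principle for bounded harmonic functions then gives
$$\log|p(z)|\ge m\Big[G(z)-\tfrac12\log|z|-\eta\,\Omega(z)\Big]-\log2,\qquad|z|>1. \tag{18}$$

Let $0<x\le x_0$ and $\theta\in\mathcal I$, and take $\varphi=\theta-jx$ in (17). Since $p$ is real, (14) and (15) give
$$|p(e^{x+j\theta})|\,|p(e^{-x+j\theta})|\le2.$$
Combining this with (18) and (16), we obtain
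$$\Big\langle\mathbf 1_{\mathcal I}\,\log\frac1{|p(e^{-x+j\theta})|}\Big\rangle\ge\Big(\frac12-4\tau\Big)mx-\log4. \tag{19}$$

### 3) The channel

Choose $x\in[x_0/2,x_0]$ such that $p(e^{-x}z)$ has no zero on the unit circle. Only finitely many values are excluded.

In the factorization of $p(e^{-x}z)$, replace each factor $1-w/z$ with $|w|>1$ by $|w|\big(1-1/(\bar wz)\big)$. This preserves the modulus on $|z|=1$ and does not decrease it on $|z|>1$, because
$$|\bar wz-1|^2-|z-w|^2=(|w|^2-1)(|z|^2-1).$$
The result is $\pm\kappa Z(z)$, where $\kappa>0$ and $Z$ is a real minimum-phase moving-average filter of order $m$ with $Z(\infty)=1$. By construction,
$$\kappa|Z(e^{j\theta})|=|p(e^{-x+j\theta})|,\qquad\kappa|H(e^{x+j\theta})|\ge|p(e^{j\theta})|\ge1. \tag{20}$$

Set $P:=\tau x/\kappa^2$. By (4), (8), and (20), for every $k\ge1$,
$$V_k(P)\le kx+\tau x\le(1+\tau)kx.$$
On the other hand, take $S\equiv P$ in (2), keep only the frequencies in $\mathcal I$, and use (19) and (20):
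$$C_\infty(P)\ge\Big\langle\mathbf 1_{\mathcal I}\log\frac{\sqrt P}{|Z(e^{j\theta})|}\Big\rangle\ge\Big(\frac12-4\tau\Big)mx-\log4-\frac12\log\frac2{\tau x_0}.$$
Since $x\ge x_0/2$, the right side is at least $(\frac12-5\tau)mx$ for all sufficiently large $m$. Both claims follow, with $c_\epsilon=(\frac12-5\tau)x_0/2$. ∎

## References

[1] J. Liu and N. Elia, "Convergence of fundamental limitations in feedback communication, estimation, and feedback control over Gaussian channels," arXiv:0910.0320, 2009.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[3] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[4] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

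[5] E. Ordentlich, "A class of optimal coding schemes for moving average additive Gaussian noise channels with feedback," *Proc. IEEE Int. Symp. Inf. Theory*, 1994.

[6] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] M. S. Derpich and J. Østergaard, "Comments on 'Feedback capacity of stationary Gaussian channels'," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[9] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[10] J. Su, Y. Xu, and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977, 2026.

[11] J. Su and G. Han, "Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach," arXiv:2612.26803, 2026.

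[12] J. Su, G. Han, and S. Shamai, "Second-order Schalkwijk–Kailath coding for autoregressive Gaussian channels," arXiv:2601.09329, 2026.

[13] S. Fang and Q. Zhu, "Feedback capacity and a variant of the Kalman filter with ARMA Gaussian noises: Explicit bounds and feedback coding design," arXiv:2001.03108, 2020.

[14] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[15] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[16] H. W. Chen and K. Yanagi, "Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[17] B. D. O. Anderson and J. B. Moore, "Linear system optimisation with prescribed degree of stability," *Proc. IEE*, vol. 116, 1969.

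[18] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, 1960.

[19] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.* (2), vol. 8, 1974.
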